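# Sharp threshold for deleting negative-weight inputs of random classical and classical-quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analytical method of Muroga and Hayashi assigns a real weight to each input of a channel with linearly independent outputs, and it returns the capacity when no weight is negative. We ask how often all inputs of negative weight can be deleted at once without changing the capacity. A $4\times4$ example shows that this is not always possible, contrary to a theorem stated by Hayashi. We then draw $n_1$ output distributions independently and uniformly from the simplex on $n_2\ge n_1$ letters, and let the sizes grow with $n_1/n_2\to\alpha\in(0,1]$. The probability that the deletion preserves the capacity tends to $1$ for $\alpha<\alpha_*$ and to $0$ for $\alpha>\alpha_*$. The constant $\alpha_*$ is determined by explicit scalar equations, and $0.47<\alpha_*<0.5$. In particular, the deletion fails for most large square channels. For classical-quantum (cq-) channels with uniformly distributed output states, the same holds for the ratio $n_1/n_2^2$, with a threshold between $0.488$ and $0.5$.

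## I. Introduction

A central difficulty in calculating a channel capacity is to find which inputs the optimal distribution uses. The algorithms of Arimoto [3] and Blahut [4] approach this distribution by iteration. The analytical method, which goes back to Muroga [2] and was extended to cq-channels by Hayashi [1], drops the positivity constraint instead. It finds the point in the affine hull of the outputs that has the same divergence from all of them, and expands this point in the outputs. If the coefficients, which we call weights, are nonnegative, the common divergence is the capacity. Otherwise, some inputs have to be removed. The references [5], [7] studied how to search for them.

Theorem 2 of [1] states that all inputs of negative weight may be removed simultaneously. This would finish the calculation in at most $n_1$ rounds for $n_1$ inputs. The statement is correct for three inputs, which covers its uses in the examples of [1], but we show that it is false for four. It is therefore natural to ask whether the failure is exceptional or typical.

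This paper answers the question for uniformly distributed channels whose number of inputs is proportional to, and at most, the dimension of the output space. Both behaviors occur, and a sharp threshold separates them: the output dimension has to be slightly more than twice the number of inputs. To prove this, we locate the support of the optimal input distribution, which has $n_1^{1/2+o(1)}$ elements. For ratios below one, we also determine the limiting distribution of the logarithm of the equidistant point.

Section II formulates the problem and states the results for classical channels. Section III gives the counterexample. Section IV treats cq-channels, Section V relates the results to earlier work, and Section VI lists open problems. The longer proofs are in the appendices.

## II. Deletion for classical channel

Consider a channel $W$ with inputs $\mathcal X=\{1,\dots,n_1\}$, $n_1\ge2$, and output distributions $W_x$ on $n_2$ letters. Logarithms are natural. We use a notation that will also serve for cq-channels.

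Let $\mathcal A$ be the space of real diagonal $n_2\times n_2$ matrices, and put $n:=n_1$ and $m:=\dim\mathcal A$. Define
$$\tau(a):=\tfrac1{n_2}\operatorname{Tr}a,\quad \langle a,b\rangle:=\tau(ab),\quad \|a\|_p:=(\tau|a|^p)^{1/p},\quad a^\circ:=a-\tau(a),$$
and $\mathcal A_0:=\{a:\tau(a)=0\}$. The Euclidean norm of a real vector is written $|\cdot|$. A *state* is an element $w\ge0$ with $\tau(w)=1$. We represent $W_x$ by the state $w_x:=n_2W_x$, so that the divergence is $D(w\|q)=\tau(w\log w-w\log q)$. The capacity $C(W)$ is the maximum over distributions $p$ of
$$I(p):=\sum_xp(x)D(w_x\|1)-D\Big(\sum_xp(x)w_x\Big\|1\Big).\tag{1}$$
As in [1], we impose the following condition.

**(A)** $w_1,\dots,w_n$ are linearly independent.

The maximizer $p_*$ is then unique, and we call $x$ *used* if $p_*(x)>0$. It is characterized by the Kuhn–Tucker condition: $D(w_x\|\sum_yp_*(y)w_y)\le I(p_*)$ for all $x$, with equality for used $x$.

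For a nonempty $S\subset\mathcal X$, maximize (1) over real vectors $p$ on $S$ for which $\sum_xp(x)w_x$ is a state. Denote the maximizer, this state and the maximum by $p_S$, $q_S$ and $R_S$. Since the entropy has infinite slope at the boundary, $q_S$ has the same support as $\sum_{x\in S}w_x$. Stationarity gives $D(w_x\|q_S)=R_S$ for $x\in S$. Hence every state $q$ whose support contains that of $q_S$ satisfies
$$\sum_{x\in S}p_S(x)D(w_x\|q)=R_S+D(q_S\|q).\tag{2}$$
The *weights* $p_{\mathcal X}$ are the function $\widehat Q_{X,*}$ of [1]. Put $\mathcal N:=\{x:p_{\mathcal X}(x)<0\}$. The property that we study is the following.

**(B)** The restriction of $W$ to $\mathcal X\setminus\mathcal N$ has capacity $C(W)$.

Since $p_*$ is unique, (B) says that no element of $\mathcal N$ is used. The next lemma collects facts that hold for every channel. It follows the reasoning of [5].

**Lemma 1.** Assume (A).

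(i) If $D(w_x\|q)=R<\infty$ for all $x\in S$, then $R=R_S+D(q_S\|q)$.

(ii) If $x\in\mathcal N$, then $D(w_x\|q_{\mathcal X\setminus x})<R_{\mathcal X\setminus x}$.

(iii) If $\mathcal N\ne\emptyset$, then some element of $\mathcal N$ is unused. In particular, (B) holds for $n\le3$.

*Proof.* Part (i) is immediate from (2). Write $q=q_{\mathcal X}$.

For (ii), let $q'=q_{\mathcal X\setminus x}$. Since $q\ge0$ and $p_{\mathcal X}(x)<0$, the states $q$ and $q'$ have the same support. By (A), they differ. From (2) and (i),
$$p_{\mathcal X}(x)\big(D(w_x\|q')-R_{\mathcal X\setminus x}\big)=D(q\|q')+D(q'\|q)>0 .$$

For (iii), let $q'=\sum_xp_*(x)w_x\neq q$. In the same way,
$$\sum_xp_{\mathcal X}(x)\big(D(w_x\|q')-C(W)\big)=D(q\|q')+D(q'\|q)>0 .$$
Each bracket is nonpositive and vanishes for used $x$. So some unused $x$ has negative weight. Finally, if $n=3$ and two weights were negative, the remaining output would be a proper convex combination of $q$ and the other two. Convexity of $D(\cdot\|q)$ would give $R_{\mathcal X}=0$, contradicting (A). ∎

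We now turn to random channels.

**(C)** The states $w_x$ are independent and uniformly distributed on the set of states. Also, $n\le m$, $m\to\infty$ and $n/m\to\alpha\in(0,1]$.

Condition (A) then holds almost surely, and all $w_x$ are positive definite. We write "w.h.p." for "with probability tending to one". For a uniformly distributed state $w$, define
$$X:=w-1,\quad \bar h:=\mathbb ED(w\|1),\quad b:=D(w\|1)-\bar h,\quad \xi:=\sqrt m\,b,\quad L:=\sqrt{\log m},$$
and define $X_x,b_x,\xi_x$ from $w_x$ accordingly. Thus $b_x$ is the amount by which the entropy of $W_x$ falls below its mean.

Our tool for proving that some weight is negative is a variant of the sampling argument in [8].

**Lemma 2.** Assume (C), and let $w_0$ be one more independent uniform state. For a Borel set $A$ of states, let $\Omega_A$ be the event that $p_{\mathcal X}(x)\ge0$ for all $x\in\mathcal X$ with $w_x\in A$. Then
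$$\mathbb P\big(\Omega_A,\ w_0\in A,\ D(w_0\|q_{\mathcal X})<R_{\mathcal X}\big)\le\frac1{n+1}.$$

*Proof.* Let $E_i$ be the same event with $w_i$ in the role of $w_0$. By symmetry, it suffices to show that $E_0,\dots,E_n$ are disjoint. Suppose that $E_i$ and $E_j$ both occur, with $i\ne j$. Let $(p,q,R)$ and $(p',q',R')$ belong to the sets that omit $i$ and $j$, respectively. We have $p(j)\ge0$ and $D(w_j\|q')<R'$, so (2) gives $R'\ge R+D(q\|q')$. Likewise, $R\ge R'+D(q'\|q)$. Thus $q=q'$ and $R=R'$, which contradicts $D(w_j\|q)=R$. ∎

The threshold is described by a scalar problem. Let $Z$ be a standard normal variable, and let $\sigma^2:=\pi^2/3-3$, which is the limiting variance of $\xi$. For $0<\alpha<1$, define
$$M(\alpha):=\min\Big\{\mathbb Ee^{\Theta}:\ \mathbb E\Theta=0,\ \ \mathbb E[\Theta Z]\ge\sqrt{\alpha(\mathbb E\Theta^2+\sigma^2)}\Big\},\tag{3}$$
where $\Theta$ ranges over square-integrable functions of $Z$.

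**Lemma 3.** (i) Problem (3) has a unique minimizer $\Theta_\alpha$. Both $M(\alpha)$ and $s(\alpha):=(\mathbb E\Theta_\alpha^2)^{1/2}$ are continuous.

(ii) There is exactly one triple $t>0$, $r>0$, $r_0\in\mathbb R$ for which the solution $\Theta$ of
$$\Theta+te^{\Theta}=rZ+r_0\tag{4}$$
satisfies
$$\mathbb E\Theta=0,\qquad \mathbb E\Theta^2=t\,\mathbb E[\Theta e^\Theta]=\sigma^2.\tag{5}$$
For this $\Theta$, put $\alpha_*:=(\mathbb E[\Theta Z])^2/(2\sigma^2)$. Then $0.47<\alpha_*<0.5$. Moreover, $s(\alpha)<\sigma$ for $\alpha<\alpha_*$, and $s(\alpha)>\sigma$ for $\alpha>\alpha_*$.

Appendix C contains the proof. Our first theorem says that the used inputs are essentially those of lowest output entropy.

**Theorem 1.** Assume (C). For every $\epsilon>0$, w.h.p.,
$$\{x:\xi_x>(1+\epsilon)\sigma L\}\subset\operatorname{supp}p_*\subset\{x:\xi_x>(1-\epsilon)\sigma L\}.$$
Further, $|\operatorname{supp}p_*|=m^{1/2+o(1)}$ and $C(W)=\bar h+(\sigma+o(1))\sqrt{(\log m)/m}$, where the $o(1)$ terms vanish in probability.

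The second theorem describes the equidistant point. Put $\theta_S:=(\log q_S)^\circ$. Let $\mathcal W_2(a,\Theta)$ be the $L^2$ distance between the quantile functions of the eigenvalue distribution of $a$ and of $\Theta$.

**Theorem 2.** Assume (C) with $\alpha<1$. Then, in probability,
$$R_{\mathcal X}-\bar h\to\log M(\alpha),\qquad \max_{|S|\ge n-1}\mathcal W_2(\theta_S,\Theta_\alpha)\to0 .$$

These two theorems are proved in Appendices D and E. Together, they show that for $\alpha<1$ the analytical value $R_{\mathcal X}$ exceeds the capacity by $\log M(\alpha)>0$ in the limit. They also lead to our main result.

**Theorem 3.** Assume (C). Then
$$\mathbb P\big(\text{(B) holds}\big)\to\begin{cases}1&\text{if }0<\alpha<\alpha_*,\\ 0&\text{if }\alpha_*<\alpha\le1.\end{cases}$$

The proof is in Appendix F. Informally, an input is used with probability about $m^{-1/2}$. A used input has negative weight with probability about $m^{-\sigma^2/(2s(\alpha)^2)}$. The product crosses $1/m$ at $s(\alpha)=\sigma$. If $e^\Theta$ in (3) were replaced by $\Theta^2$, this would happen at $\alpha=1/2$. The exponential moves the threshold strictly below that value.

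## III. Example

We show that (B) can fail for four inputs, the smallest number allowed by Lemma 1. Take
$$W_1=\tfrac13(0,1,1,1),\quad W_2=\tfrac13(1,0,1,1),\quad W_3=\tfrac13(1,1,0,1),\quad W_4=\tfrac18(4,1,1,2).$$
These vectors are linearly independent. The distribution $(t,t,t,u)$ with $3t+u=1$ is equidistant from all four exactly when $\frac1{12}\log\frac ut=\frac74\log2-\log3$. Hence $u=2^{21}/(2^{21}+3^{13})=0.568\ldots$, and
$$p_{\mathcal X}=\Big(2-5u,\ \frac{17u-5}2,\ \frac{17u-5}2,\ 4-12u\Big).$$
Therefore $\mathcal N=\{1,4\}$. The inputs $2$ and $3$ form an erasure channel of capacity $\frac13\log2$.

On the other hand, the uniform distribution on $\{1,2,3\}$ has output $Q=\frac19(2,2,2,3)$, and
$$D(W_x\|Q)=\tfrac13\log\tfrac94=0.270\ldots\ \ (x\le3),\qquad D(W_4\|Q)=\tfrac74\log3-\tfrac52\log2=0.189\ldots$$
By the Kuhn–Tucker condition, $C(W)=\frac13\log\frac94>\frac13\log2$. Thus [1, Theorem 2] does not hold for this channel. The gap is in Step 3 of its proof, where a further projection can make an input that was deleted earlier the most distant one.

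## IV. Deletion for classical-quantum channel

Let the outputs $W_x$ now be density matrices on $\mathbb C^{n_2}$. We take $\mathcal A$ to be the space of all Hermitian matrices, so that $m=n_2^2$, and keep the other definitions. The maximum of (1) is the capacity of the cq-channel. For $n_1=n_2^2$, the weights are those calculated by Algorithm 2 of [1]. The uniform distribution in (C) is the Hilbert–Schmidt measure [9].

Only the data of the scalar problem change. Let $Z$ have the semicircle density $\frac1{2\pi}\sqrt{4-z^2}$, and let $\sigma^2:=1/4$.

**Theorem 4.** With these choices, Lemmas 1–3 and Theorems 1–3 hold for cq-channels, and $0.488<\alpha_*<0.5$. In particular, under (C) with $n_1=n_2^2$, w.h.p. some input of negative weight is used.

The proofs of Lemmas 1 and 2 did not use commutativity. The appendices treat the classical and cq cases together, and so they prove Theorem 4 as well.

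## V. Comparison

The closest work on the signs of the weights is that of Nakagawa, Watabe and Sabu [5]. They treated the capacity in parallel with the smallest enclosing ball. They justified successive deletion when exactly one weight is negative at every stage, and they tested heuristic rules numerically on random instances. Their Euclidean analysis of four points already includes a case in which a point of negative weight is retained. The later algorithm in [7] branches over the inputs of negative weight. We know of no earlier limit theorem for the validity of a deletion rule.

For random classical channels, Sutter, Sutter and Lygeros [6] found the limit of the capacity for a wide class of entry distributions, together with concentration bounds. In our model the limit is $\lim\bar h=1-\gamma$, where $\gamma$ is Euler's constant. This first-order value is already attained by the uniform input, so it does not identify the used inputs. For the uniform ensemble, Theorem 1 adds the next term and the support, and Theorem 4 extends both to cq-channels.

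Several of our techniques are borrowed. Lemma 6 combines the convex Gaussian min-max theorem [11] with a row-by-row replacement of the kind used in [12], [13]. Lemma 4 uses the volume-ratio method [14] and the small-ball method [15]. The bounded correction in Appendix E is a Kashin representation [16], and Lemma 5 uses a covariance identity as in [17]. Two features require additional arguments here. The objective $\tau(e^\theta)$ is not strongly convex, and (B) depends on events of probability about $1/m$.

## VI. Conclusion and future study

For uniformly distributed classical and cq-channels in the regime (C), we have determined when the inputs of negative weight can be deleted at once, at every ratio except $\alpha_*$ itself. The result concerns one round of deletion and exact equality of the capacities. It remains open whether repeated deletion has the same threshold, how much capacity is lost above the threshold, and what happens at $\alpha_*$. The regime $n/m\to0$ and other ensembles are not treated here.

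## Appendix A. Summary of known facts

From now on, $c$ and $K$ are positive constants that do not depend on $m$ and may change from line to line.

**(F1)** Marginals of log-concave vectors, and sums of independent ones, are log-concave. Let $U\in\mathbb R^k$ be log-concave and isotropic, that is, centered with identity covariance. Its density is bounded in terms of $k$ alone, and $\mathbb E|U\cdot v|^p\le K_p$ for unit vectors $v$ [18]. Also, $\mathbb E(|U|^2/k-1)^2\to0$ uniformly as $k\to\infty$ [19]. A log-concave density on $\mathbb R^k$ with differential entropy $h$ is at most $e^{k-h}$ [20].

**(F2)** A matrix formed by at most $2k$ independent isotropic log-concave vectors in $\mathbb R^k$ has operator norm at most $K\sqrt k$ with probability at least $1-e^{-c\sqrt k}$ [21].

**(F3)** Let the matrix $G$ and the vectors $g,g'$ have independent standard normal entries. Let $y$ and $z$ range over compact convex sets, and let $\psi$ be continuous and convex. Put
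$$V=\min_y\max_z\,\{z\cdot Gy+\psi(y)\},\qquad V'=\min_y\max_z\,\{|y|\,g\cdot z+|z|\,g'\cdot y+\psi(y)\}.$$
Then $\mathbb P(|V-a|>\epsilon)\le2\,\mathbb P(|V'-a|\ge\epsilon)$ for all $a$ and all $\epsilon>0$ [11].

**(F4)** For $a,a'\in\mathcal A$, we have $\|g(a)-g(a')\|_2\le\operatorname{Lip}(g)\|a-a'\|_2$ and $|\mathcal W_2(a,\Theta)-\mathcal W_2(a',\Theta)|\le\|a-a'\|_2$. The Hessian of $a\mapsto\tau g(a)$ lies between $\inf g''$ and $\sup g''$. For states, $D(q\|q')$ is at least $\frac12\|q-q'\|_1^2$ and at least $\|\sqrt q-\sqrt{q'}\|_2^2$.

**(F5)** A uniform state can be written as $w=\Gamma/T$ with $T=\tau(\Gamma)$. In the classical case, $\Gamma$ has independent standard exponential entries. In the cq case, $\Gamma=GG^*/n_2$ for a square matrix $G$ of independent standard complex normal entries [9]. In both cases, $mT$ has the Gamma distribution of shape $m$ and is independent of $w$. Hence $\mathbb E\|w\|_4^4\le\mathbb E\|\Gamma\|_4^4\le24$ and $\mathbb E\|X\|_2^2=(m-1)/(m+1)$.

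The law of $w$ is invariant under permutations in the classical case and under unitary conjugations in the cq case. These act irreducibly on $\mathcal A_0$. Therefore,
$$\mathbb EX=\mathbb E[bX]=0,\qquad \mathbb E\langle X,v\rangle^2=\frac{\|v\|_2^2}{m+1}\quad(v\in\mathcal A_0).\tag{6}$$
Thus $\sqrt{m+1}\,X$ is isotropic and log-concave in $\mathcal A_0$.

## Appendix B. Estimates for random states

**Lemma 4.** Assume (C). Fix $\alpha_0<1$, $\alpha_1>0$, and a nonrandom set $S\subset\mathcal X$ with $|S|\ge\alpha_1m$. The following hold w.h.p.

(i) $\|\sum_xp(x)X_x\|_2\le K|p|$ for all $p\in\mathbb R^n$.

(ii) $\|\sum_xp(x)X_x\|_1\ge c|p|$ for all $p$ with at most $\alpha_0m$ nonzero entries.

(iii) $\|\theta\|_2\le K\|\theta\|_1$ for all $\theta\in\mathcal A_0$ such that $\langle X_x,\theta\rangle$ is constant on $S$.

*Proof.* Part (i) is (F2).

For (ii), let $\mathcal S$ be the set of states and fix a unit vector $p$. By the entropy power inequality, $\sum_xp(x)X_x$ has entropy at least $\log\operatorname{vol}\mathcal S$. By (F1), its density is at most $e^{m-1}/\operatorname{vol}\mathcal S$. The set $\{a\in\mathcal A_0:\|a\|_1\le2\}$ equals $\mathcal S-\mathcal S$. Its volume is at most $4^{m-1}\operatorname{vol}\mathcal S$ by the Rogers–Shephard inequality. Hence
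$$\mathbb P\Big(\Big\|\sum_xp(x)X_x\Big\|_1\le2\epsilon\Big)\le(4e\epsilon)^{m-1}.$$
The unit vectors in question have an $(\epsilon/K)$-net with at most $2^m(3K/\epsilon)^{\alpha_0m}$ points. For small $\epsilon$, a union bound and (i) give (ii) with $c=\epsilon$.

For (iii), pair the elements of $S$ to get $N=\lfloor|S|/2\rfloor$ independent symmetric differences $X'_j$. Put $U=N^{-1/2}\sum_jX'_j$. Expanding $\tau(U^4)$ gives $\mathbb E\|U\|_4^4\le3\mathbb E\|X_1'\|_4^4\le K$. Consider those $\theta\in\mathcal A_0$ with $\|\theta\|_2=1$ and $\|\theta\|_1\le\epsilon$. They satisfy $|\langle U,\theta\rangle|\le\|U\|_4\|\theta\|_{4/3}\le\sqrt\epsilon\,\|U\|_4$. The average
$$\frac1N\sum_j\min\{1,\sqrt m\,|\langle X'_j,\theta\rangle|\}$$
has mean at least $c$ by (F1). By symmetrization and contraction, its largest deviation from the mean over these $\theta$ has expectation at most $K\sqrt\epsilon$. By the bounded differences inequality, this deviation is at most $2K\sqrt\epsilon$ w.h.p. For small $\epsilon$, the average therefore vanishes for none of these $\theta$, which proves (iii). ∎

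**Lemma 5.** (i) Each moment of $\xi$ is bounded in $m$, and $\mathbb E\xi^2\to\sigma^2$.

(ii) Let $v=v_m\in\mathcal A_0$ satisfy $\|v\|_2=1$ and $\|v\|_\infty\le K$. Then $L^{-1}(\xi/\sigma,\sqrt m\langle X,v\rangle)$ obeys the large deviation principle with speed $\log m$ and rate $|z|^2/2$. Since the sequence $v_m$ is arbitrary, the bounds are uniform in $v$.

(iii) Fix $\epsilon>0$. For large $m$, every $v\in\mathcal A_0$ with $\|v\|_2\le\epsilon$ and $v\le2\log m$ satisfies $\mathbb P(\sqrt m\langle X,v\rangle\ge5\epsilon L)\le2m^{-4}$.

*Proof.* Put $H=\tau(\Gamma\log\Gamma)$. For bounded coefficients $\lambda_j$ and $v$ as in (ii), let
$$F=\sqrt m\,\big(\lambda_1(H-\mathbb EH)+\lambda_2(T-1)+\lambda_3\langle\Gamma,v\rangle\big).$$
We construct a centered variable $\tilde F$, linear in the $\lambda_j$ and with bounded moments, such that $F-\tilde F=O(m^{-1/2})$ in every $L^p$ and
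$$\log\mathbb Ee^{L\tilde F}=\tfrac12L^2(\operatorname{Var}\tilde F+o(1)).\tag{7}$$

In the classical case, truncate the entries of $\Gamma$ at $\log^2m$ and center. This gives a sum of independent terms of size $m^{-1/2+o(1)}$. Taylor expansion proves (7), and Rosenthal's inequality bounds the moments.

In the cq case, write $d=n_2=\sqrt m$, and let $s_i$ be the singular values of $G/\sqrt d$. Choose a smooth compactly supported $\chi$ equal to $1$ on $[0,9]$. Let $\tilde F$ be the centered version of
$$\sum_ig(s_i)+\lambda_3\chi(T)\operatorname{Tr}\Gamma v,\qquad g(s):=\chi(s^2)s^2\big(\lambda_1\log(s^2+d^{-2})+\lambda_2\big).$$
Since $\mathbb P(\max s_i>3)\le e^{-cd}$, we have $F-\tilde F=O(1/d)$ in every $L^p$. The function $g$ is even, with $|g'|\le K$ and $|g''|\le K\log d$. Apply (F4) to the Hermitian dilation of $G$, and differentiate the second term directly. As a function of the underlying standard real Gaussian vector, $\tilde F$ then has gradient at most $K$ and Hessian at most $K(\log d)/d$. In particular, $\mathbb Ee^{t\tilde F}\le e^{Kt^2}$.

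The Gaussian covariance identity gives $\mathbb E[\tilde Fe^{t\tilde F}]=t\,\mathbb E[\Lambda e^{t\tilde F}]$, where
$$\Lambda(G)=\int_0^1\mathbb E_{G'}\big[\nabla\tilde F(G)\cdot\nabla\tilde F(yG+\sqrt{1-y^2}\,G')\big]dy$$
and $G'$ is an independent copy of $G$. Here $\mathbb E\Lambda=\operatorname{Var}\tilde F$, $|\Lambda|\le K$ and $\operatorname{Lip}\Lambda\le K(\log d)/d$. So $|\Lambda-\mathbb E\Lambda|\le d^{-1/2}$ outside an event of probability $2e^{-cd/\log^2d}$. For $0\le t\le L$, we have $\mathbb Ee^{t\tilde F}\ge1$ and $\mathbb Ee^{2t\tilde F}\le m^K$, so this event is negligible by the Cauchy–Schwarz inequality. Hence $\frac d{dt}\log\mathbb Ee^{t\tilde F}=t(\operatorname{Var}\tilde F+o(1))$ uniformly, and integration gives (7).

Now expand $D(w\|1)=H/T-\log T$ and $\langle X,v\rangle=\langle\Gamma,v\rangle/T$. Up to errors $O(m^{-1/2})$ in every $L^p$,
$$\xi=\sqrt m\big(H-\mathbb EH-(1+\mathbb EH)(T-1)\big),\qquad \sqrt m\langle X,v\rangle=\sqrt m\langle\Gamma,v\rangle .$$
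In the classical case, it follows that $\mathbb E\xi^2\to\operatorname{Var}(E\log E-(2-\gamma)E)=\pi^2/3-3$, where $E$ is standard exponential. In the cq case, the variance formula proved by Wei [10] reads, with the trigamma function $\psi_1$,
$$\mathbb Eb^2=-\psi_1(d^2+1)+\frac{2d\,\psi_1(d)}{d^2+1}-\frac{(d+1)(3d+1)}{4d^2(d^2+1)},$$
so $\mathbb E\xi^2\to1/4$. This proves (i). The error terms exceed $1$ with probability smaller than any power of $1/m$. Hence (ii) follows from (6), (7) and the Gärtner–Ellis theorem.

For (iii), diagonalize $v$. Using $-\log(1-y)\le y+y^2$ for $y\le1/2$, we get, for $\lambda=2L/\epsilon$,
$$\log\mathbb Ee^{\lambda\sqrt m\langle\Gamma,v\rangle}=-m\,\tau\log(1-\lambda v/\sqrt m)\le\lambda^2\epsilon^2 .$$
Thus $\mathbb P(\sqrt m\langle\Gamma,v\rangle\ge4\epsilon L)\le m^{-4}$. Finally, $\mathbb P(T<4/5)\le m^{-4}$ for large $m$. ∎

## Appendix C. Proof of Lemma 3

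In both cases, $Z$ is symmetric with $\mathbb EZ^2=1$, $\mathbb E|Z|^3\le1.6$ and $\mathbb EZ^4\le3$, and we have $\sigma^2\le0.29$. Put $\varphi(y)=e^y-1-y$. In this appendix, norms are those of random variables.

**Step 1.** We prove (i) in a form that is needed later. Let $f$ be smooth and strictly convex, with $f(y)\ge|y|-K$ and $\mathbb Ef(\lambda Z)<\infty$ for all $\lambda$. Let $v_f(\alpha)$ be the infimum of $\mathbb Ef(\Theta)$ over centered $\Theta$ with
$$g_\alpha(\Theta):=\sqrt{\alpha(\|\Theta\|_2^2+\sigma^2)}-\mathbb E[\Theta Z]\le0 .$$
Thus $M=1+v_\varphi$. By Hölder's inequality, the constraint implies $\sqrt\alpha\|\Theta\|_2\le\|Z\|_4\|\Theta\|_1^{1/2}\|\Theta\|_2^{1/2}$. So sublevel sets are bounded in $L^2$, and a minimizer $\Theta_f$ exists by weak lower semicontinuity. It is unique by strict convexity.

Large multiples of $Z$ are strictly feasible, so there is a Lagrange multiplier $a$. It is positive because the unconstrained minimizer $0$ is infeasible. Therefore $g_\alpha(\Theta_f)=0$, and stationarity gives
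$$f'(\Theta_f)+\kappa\Theta_f=aZ+\text{const},\qquad \kappa:=a\sqrt{\alpha/(\|\Theta_f\|_2^2+\sigma^2)}.\tag{8}$$
In particular, $\Theta_f$ is a Lipschitz function of $Z$. The Lagrangian $\mathbb Ef+ag_\alpha$ is strongly convex on bounded sets, which has the following consequence.

**(S)** If centered variables $\Theta_k$ are bounded in $L^2$, $\limsup\mathbb Ef(\Theta_k)\le v_f(\alpha)$ and $\limsup g_\alpha(\Theta_k)\le0$, then $\Theta_k\to\Theta_f$ in $L^2$ and $\mathbb Ef(\Theta_k)\to v_f(\alpha)$.

If $\alpha_k\to\alpha$, mixing $\Theta_f$ with a strictly feasible point shows that $\limsup v_f(\alpha_k)\le v_f(\alpha)$. So (S) gives the continuity in (i).

**Step 2.** We show that $s$ crosses $\sigma$. By (8), $\Theta_\alpha$ solves (4) with $t=1/\kappa$ and $r=a/\kappa$, and $r\mathbb E[\Theta_\alpha Z]=s^2+\sigma^2$. It is not linear in $Z$, so $s^2>(\mathbb E[\Theta_\alpha Z])^2=\alpha(s^2+\sigma^2)$. Hence $s>\sigma$ for $\alpha\ge1/2$.

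As $\alpha\to0$, the feasible point $\sigma\sqrt{\alpha/(1-\alpha)}\,Z$ gives $2v_\varphi\le(1+o(1))\alpha\sigma^2$. The inequality $|y|\le\sqrt{2\varphi(y)}+\min\{\varphi(y),|y|\}$ and Hölder's inequality yield
$$\sqrt{\alpha(s^2+\sigma^2)}\le\sqrt{2v_\varphi}+v_\varphi^{2/3}s^{1/3}\|Z\|_6 .$$
Thus $s\to0$, and so $s(\alpha)=\sigma$ for some $\alpha<1/2$.

At any such $\alpha$, multiplying (4) by $\Theta_\alpha$ gives (5), and $\alpha=(\mathbb E[\Theta_\alpha Z])^2/(2\sigma^2)$. It remains to bound this quantity from below and to show that (4)–(5) has only one solution.

**Step 3.** Let $\Theta=\vartheta(Z)$ solve (4)–(5). Put
$$\mu=\mathbb E[\Theta Z],\quad \rho=\mu/\sigma,\quad \eta=(1+te^{\vartheta})^{-1},\quad \ell=\vartheta'(0),\quad \Delta(z)=\vartheta(0)+\ell z-\vartheta(z).$$
Then $r\mu=2\sigma^2$, $\vartheta'=r\eta$ and $(1/\eta)'=r(1-\eta)$. Also, $\vartheta''=-r^2\eta^2(1-\eta)\in[-\beta,0]$ with $\beta=4r^2/27$. The squared distance of $\Theta$ from the affine functions of $Z$ is $\sigma^2(1-\rho^2)$.

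We first exclude $\rho^2\le0.27$, in which case $\mu<0.28$. Since $1/\eta$ is $r$-Lipschitz, $|\vartheta'(z)-\ell|\le r\ell\eta(z)|z|$. Hence $0\le\Delta\le\ell^2z^2/2$ for $z\ge0$, and $0\le\Delta\le r\ell z^2/2$ for $z\le0$. Consequently,
$$\mu=\ell-\mathbb E[Z\Delta(Z)]\ge\ell(1-0.4\ell).$$
Since $\vartheta$ is increasing and concave, also $\mu\ge\ell/2$. These bounds give in turn $\ell<0.56$, $\ell<0.33$ and $\ell\le1.16\mu$. So $r\ell\le2.32\sigma^2$ and $\ell^2\le0.37\sigma^2$. Then
$$\sigma^2(1-\rho^2)\le\mathbb E\Delta(Z)^2\le\tfrac38(r^2\ell^2+\ell^4)<0.61\sigma^2,$$
which is a contradiction.

Next, for a function $g$, let $g^\perp$ be its component in $L^2$ orthogonal to the affine functions. If $g_1$ and $g_2$ are convex, then $\mathbb E[g_1^\perp g_2^\perp]\ge0$. Indeed, a nonzero $g_1^\perp$ has the sign pattern $+,-,+$. The difference between $g_2$ and its chord through the two sign changes has the same pattern in the weak sense. Applying this to $-\vartheta$ and $\beta z^2/2+\vartheta$ gives $\sigma^2(1-\rho^2)\le\frac14\beta^2\operatorname{Var}(Z^2)$. Since $r=2\sigma/\rho$,
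$$\rho^4(1-\rho^2)\le\tfrac{64}{729}\sigma^2\operatorname{Var}(Z^2).$$
The right side is less than $0.051$ in the classical case and less than $0.022$ in the cq case. As $\rho^2>0.27$, we obtain $\rho^2>0.94$ and $\rho^2>0.976$, respectively. These are the asserted lower bounds on $\alpha_*=\rho^2/2$.

**Step 4.** We prove uniqueness. Put $\omega=te^\Theta$, and define
$$[F,F']:=\mathbb E[\eta FF']-\frac{\mathbb E[\eta F]\,\mathbb E[\eta F']}{\mathbb E\eta}.$$
Then $[F,F]=\min_y\mathbb E[\eta(F-y)^2]\le\operatorname{Var}F$.

For fixed $t$ and $r$, one value of $r_0$ centers the solution of (4). Its variance increases from $0$ to $\infty$ with $r$, with derivative $2[\Theta,Z]>0$. So the conditions $\mathbb E\Theta=0$ and $\mathbb E\Theta^2=\sigma^2$ determine $r$ and $r_0$ as smooth functions of $t>0$. The remaining condition in (5) is $\Phi(t):=r\mathbb E[\Theta Z]=2\sigma^2$.

Let a dot denote $t\,d/dt$, and put $\lambda=\dot r/r$. Differentiating (4) gives $\mathbb E[F\dot\Theta]=[F,\lambda(\Theta+\omega)-\omega]$. Write
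$$A=[\Theta,\Theta],\qquad P=[\Theta,\omega]>0,\qquad U=[\omega,\omega],\qquad N=[\omega-\Theta,\omega-\Theta]=U-2P+A.$$
From $\mathbb E[\Theta\dot\Theta]=0$, we get $\lambda=P/(A+P)$. Further, $\dot\Phi=\lambda\Phi+\lambda(P+U)-U$. Hence
$$(A+P)\dot\Phi=P(\Phi-2A)+P^2+A(A-N).\tag{9}$$

Suppose that $\Phi=2\sigma^2$, so that $\Phi\ge2A$. By Step 3, $r<1.12$ and $\beta<0.19$. Since $0\le\Delta\le\beta z^2/2$, we have $\ell\ge\mu-0.4\beta$. So $\eta(0)=\ell/r\ge\rho^2/2-1.6r/27>0.4$. By (4), $1/\eta(z)=1/\eta(0)+(r-\ell)z+\Delta(z)$, whence $\mathbb E[Z^2/\eta]<2.8$. The Cauchy–Schwarz inequality now gives $A\ge\mu^2/2.8>0.33\sigma^2$. On the other hand,
$$N\le\operatorname{Var}(rZ-2\Theta)=4\sigma^2(\rho^{-2}-1)<0.26\sigma^2 .$$
By (9), $\dot\Phi>0$ at every solution of $\Phi=2\sigma^2$. So there is at most one solution. ∎

## Appendix D. Proof of Theorem 1

Put $\delta=\sigma L/\sqrt m$ and $\mathcal T_t=\{x:b_x>t\delta\}$. By Lemma 5(ii) and binomial concentration, $|\mathcal T_t|=m^{1-t^2/2+o(1)}$ for fixed $0<t<\sqrt2$, and $\mathcal T_2$ is empty w.h.p. Fix a small $\epsilon>0$. The statements below hold w.h.p., simultaneously for all $S$ with $|S|\ge n-1$.

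Let $p$ be a distribution and $q=\sum_xp(x)w_x$. Fewer than $m/2$ entries of $p$ exceed $2/m$, and the others have squared norm at most $2/m$. Lemma 4, (F4) and $D(q\|1)\le\|q-1\|_2^2$ therefore give
$$c|p|^2-K/m\le D(q\|1)\le K|p|^2.\tag{10}$$
Recall that $I(p)=\bar h+\sum_xp(x)b_x-D(q\|1)$. Let $C_S$ be the capacity on $S$. The set $\mathcal T=\mathcal T_{1-\epsilon}\cap S$ has at least $m^{(1+\epsilon)/2}$ elements. Its uniform distribution gives $C_S-\bar h\ge(1-2\epsilon)\delta$. In the other direction, completing squares gives
$$C_S-\bar h\le(1+\epsilon)\delta+K\sum_x\big(b_x-(1+\epsilon)\delta\big)_+^2+K/m\le(1+2\epsilon)\delta,$$
because $|\mathcal T_{1+\epsilon}|\le m^{1/2-\epsilon}$. This proves the expansion of $C(W)$.

Now let $q$ be the optimal output for $S$. Then $D(q\|1)\le2\delta$, so (10) and Lemma 4(i) give $\|q-1\|_2^2\le K\delta$. By scaling of volume, $\mathbb P(w\ge t)=(1-t)^{m-1}$. So all $w_x$, and hence $q$, are at least $m^{-3}$. It follows that
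$$\|\log q\|_2\le K(\log m)\|q-1\|_2\le m^{-1/4+o(1)}.$$
For every $y\in\mathcal X$,
$$D(w_y\|q)=\bar h+b_y-\tau(\log q)-\langle X_y,\log q\rangle.\tag{11}$$
Average the inequalities $D(w_y\|q)\le C_S$ over $y\in\mathcal T$. The last term of (11) contributes at most $K|\mathcal T|^{-1/2}\|\log q\|_2=o(\delta)$. Thus $0\le-\tau(\log q)\le4\epsilon\delta$.

Take $S=\mathcal X\setminus x$, so that $q$ is independent of $X_x$. Given $q$ with $\|\log q\|_2\le m^{-1/5}$, the sixth-moment bound in (F1) shows that $|\langle X_x,\log q\rangle|>m^{-1/2}$ has probability at most $Km^{-6/5}$. A union bound and (11) give, for all $x$,
$$\big|D(w_x\|q)-C_{\mathcal X\setminus x}-(b_x-\delta)\big|\le7\epsilon\delta .$$
By the Kuhn–Tucker condition and uniqueness, $x$ is used exactly when $D(w_x\|q)>C_{\mathcal X\setminus x}$. Since $\epsilon$ is arbitrary, the two inclusions and the size of the support follow. ∎

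## Appendix E. Proof of Theorem 2

For $\theta\in\mathcal A_0$, put $q_\theta=e^\theta/\tau(e^\theta)$. Then
$$D(w\|q_\theta)=\bar h+b-\langle X,\theta\rangle+\log\tau(e^\theta).\tag{12}$$
Call $(\theta,\nu)\in\mathcal A_0\times\mathbb R$ *feasible for $S$* if $\langle X_x,\theta\rangle+\nu=b_x$ for all $x\in S$. Put $J(\theta,\nu)=\nu+\log\tau(e^\theta)$. By (12), there is $\nu_S$ such that $(\theta_S,\nu_S)$ is feasible, and $J_S:=J(\theta_S,\nu_S)=R_S-\bar h$. By Lemma 1(i), every feasible pair satisfies
$$J(\theta,\nu)-J_S=D(q_S\|q_\theta).\tag{13}$$
Average the constraints and use Lemmas 4(i) and 5(i). For every $\alpha\in(0,1]$, w.h.p., all pairs feasible for some $S$ with $|S|\ge n-1$ satisfy
$$|\nu|\le K(1+\|\theta\|_2)/\sqrt m.\tag{14}$$

We encode a pair as $u=\theta+\sqrt{m+1}\,\nu\in\mathcal A$ and put $Y_x=X_x+(m+1)^{-1/2}$. The constraints become $\langle Y_x,u\rangle=b_x$. By (6),
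$$\mathbb E(b-\langle Y,u\rangle)^2=\mathbb Eb^2+\|u\|_2^2/(m+1).\tag{15}$$
We first treat strongly convex objectives.

**Lemma 6.** Assume (C) with $\alpha<1$. Let $\epsilon>0$, and let $f$ be smooth with $\inf f''>0$ and with $f'''$ in the Schwartz class. Minimize $F(u)=\tau f(u^\circ)+\frac\epsilon2\tau(u)^2$ over the pairs feasible for $\mathcal X$. Then, in probability, the minimum tends to $v_f(\alpha)$, and the minimizer satisfies $\mathcal W_2(u^\circ,\Theta_f)\to0$.

*Proof.* The Hessian of $F$ lies between $c$ and $K$. By Duhamel's formula and Hölder's inequality, the third derivative of $\tau(e^{iyu})$ in the directions $a_1,a_2,a_3$ is at most $|y|^3\|a_1\|_4\|a_2\|_4\|a_3\|_2$. Fourier inversion of $f'''$ gives
$$|\nabla^3F(a_1,a_2,a_3)|\le K\|a_1\|_4\|a_2\|_4\|a_3\|_2.\tag{16}$$

*Replacement of the rows.* We replace the rows $(Y_x,b_x)$, one at a time, by centered Gaussian rows with the same second moments. Let $\Psi$ be smooth with compact support. We claim that each replacement changes $\mathbb E\Psi(\min F)$ by $o(1/m)$, uniformly.

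Condition on the other $n-1$ rows. Let $u_0$ be the minimizer under their constraints, and let $\mathcal V$ be their common kernel. Adding a constraint cannot decrease the minimum. So we may assume that $F(u_0)\le\max\operatorname{supp}\Psi$, and hence $\|u_0\|_2\le K$.

Let $P$ be the inverse of the Hessian form at $u_0$ restricted to $\mathcal V$, extended by zero. For a new row $(Y,b)$ of either type, put
$$\zeta=b-\langle Y,u_0\rangle,\qquad \chi=\langle Y,PY\rangle,\qquad \delta=(\zeta/\chi)PY .$$
The point $u_0+\delta$ satisfies all constraints. By (16), the gradient of $F$ at this point, projected to $\mathcal V\cap Y^\perp$, has norm at most $K\|\delta\|_4^2$. Taylor expansion and strong convexity show that the minimum increases by
$$\Delta=\frac{\zeta^2}{2\chi}+O(\|\delta\|_4^3+\|\delta\|_4^4),\qquad 0\le\Delta\le K\|\delta\|_2^2 .$$
We need three estimates.

First, $\mathbb E\chi^{-8}\le K$. Indeed, $\mathcal V\cap\mathcal A_0$ has dimension at least $m-n\ge cm$. So $\chi$ is at least $c$ times an average of variables $|U_j|^2$, where each $U_j$ is an isotropic log-concave vector in $\mathbb R^{20}$. The bound follows from Jensen's inequality and the density bound in (F1).

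Second, $\chi-\bar\chi\to0$ in $L^2$, uniformly, where $\bar\chi\ge c$ is the trace of the operator $P$ divided by $m+1$. To see this, write the compression of $P$ to $\mathcal A_0$ as an integral of its spectral projections, and apply (F1) to each marginal. The component of $Y$ along $1$ is negligible.

Third, $\sqrt m\,\zeta$, $\|Y\|_2$ and $m^{-1/8}\|PY\|_4$ have bounded moments. The first two follow from (F1) and Lemma 5(i). For the last, in the classical case each entry of $PY$ is a linear functional of $Y$ with bounded second moment, so (F1) applies. In the cq case, $\|a\|_4\le m^{1/8}\|a\|_2$ for every $a$.

These estimates and (15) give
$$\mathbb E\Delta=\frac{\mathbb Eb^2+\|u_0\|_2^2/(m+1)}{2\bar\chi}+o(1/m),\qquad \mathbb E\Delta^2=O(m^{-2}).$$
The main term is the same for the two types of row. Expanding $\Psi$ proves the claim.

*Gaussian rows.* The constraints now read $G(u,\sigma_m)=0$, where $G$ is a standard Gaussian $n\times(m+1)$ matrix and $\sigma_m^2=(m+1)\mathbb Eb^2\to\sigma^2$. W.h.p., $G$ has norm at most $K\sqrt m$, and its $n\times m$ block has smallest singular value at least $c\sqrt m$. So the minimizer is bounded, and its Lagrange multiplier is $O(m^{-1/2})$. For a large constant $K$, the minimum thus equals
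$$\min_{\|u\|_2\le K}\ \max_{|z|\le K/\sqrt m}\{F(u)+z\cdot G(u,\sigma_m)\}.$$
Up to a term that vanishes in probability, the corresponding $V'$ in (F3) is
$$\min_{\|u\|_2\le K}\{F(u)+Kg_m(u)_+\},\qquad g_m(u):=\sqrt{\alpha(\|u\|_2^2+\sigma^2)}-\langle Z_m,u\rangle .$$
Here $\sqrt mZ_m$ is a standard Gaussian vector of $\mathcal A$. By the law of large numbers or Wigner's theorem, $\mathcal W_2(Z_m,Z)\to0$.

Write $\Theta_f=\vartheta(Z)$ and put $u_m=\vartheta(Z_m)^\circ$. Then $F(u_m)\to v_f(\alpha)$ and $g_m(u_m)\to0$, which gives the upper bound. For the lower bound, take $K\ge a$, with $a$ as in (8). The objective is then at least the convex function $F+ag_m$, whose gradient at $u_m$ tends to zero by (8). Hence $V'\to v_f(\alpha)$. By (F3) and the replacement argument, the original minimum has the same limit.

*The minimizer.* Let $\psi$ be $y^2$ or a smooth compactly supported function. For small $|\lambda|$, the result applies to $f+\lambda\psi$. By strong convexity, $v_{f+\lambda\psi}=v_f+\lambda\mathbb E\psi(\Theta_f)+O(\lambda^2)$. Evaluating the perturbed objective at the minimizer $u$ of $F$ gives
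$$\lambda\,\tau\psi(u^\circ)\ge\lambda\,\mathbb E\psi(\Theta_f)-O(\lambda^2)-o(1).$$
Letting $\lambda\to0$ from both sides gives $\tau\psi(u^\circ)\to\mathbb E\psi(\Theta_f)$. This is convergence in $\mathcal W_2$. ∎

We now pass to the exponential. In Steps 1–3, the constants $K$ do not depend on $\epsilon$, and the statements hold w.h.p. for each fixed $\epsilon\in(0,1]$.

**Step 1.** We construct a good feasible pair. Put $B=1/\epsilon$. Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define $f_\epsilon$ by $f_\epsilon(0)=f_\epsilon'(0)=0$ and $f_\epsilon''(y)=\epsilon+\int_{-\infty}^ye^z\chi(z-B)dz$. Lemma 6 applies to $f_\epsilon$, and
$$\varphi(\min\{y,B\})+\tfrac12e^B(y-B)_+^2\le f_\epsilon(y)\le\varphi(y)+\tfrac\epsilon2y^2.\tag{17}$$
Hence $v_{f_\epsilon}\le v_\varphi+K\epsilon$, and $(\Theta_{f_\epsilon}-B)_+$ has $L^2$ norm at most $Ke^{-B/2}$. The variables $\Theta_{f_\epsilon}$ are bounded in $L^2$ as in Appendix C. Applying (S) to the centered version of $\min\{\Theta_{f_\epsilon},B\}$ gives
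$$\Theta_{f_\epsilon}\to\Theta_\alpha\ \text{ in }L^2,\qquad 1+v_{f_\epsilon}\to M(\alpha)\qquad(\epsilon\to0).\tag{18}$$

Let $(\theta^\epsilon,\nu^\epsilon)$ be the minimizer in Lemma 6. Its objective value is bounded, so $\nu^\epsilon\to0$. Put $y=(\theta^\epsilon-B)_+$. By (17), $\|y\|_2\le Ke^{-B/2}$. By Lemma 4(i) and (ii), the functional $\langle\cdot,y\rangle$ on the span of the $X_x$ has norm at most $K\|y\|_2$ with respect to $\|\cdot\|_1$. The Hahn–Banach theorem gives $y'\in\mathcal A$ with $\|y'\|_\infty\le Ke^{-B/2}$ and $\langle X_x,y'\rangle=\langle X_x,y\rangle$ for all $x$.

Put $\tilde\theta^\epsilon=(\theta^\epsilon-y+y')^\circ$. The pair $(\tilde\theta^\epsilon,\nu^\epsilon)$ is feasible for $\mathcal X$, and $\tilde\theta^\epsilon\le\min\{\theta^\epsilon,B\}+Ke^{-B/2}$. Monotonicity of $\tau\circ\exp$ and (17) yield
$$\|\tilde\theta^\epsilon-\theta^\epsilon\|_2\le Ke^{-B/2},\qquad J(\tilde\theta^\epsilon,\nu^\epsilon)\le\log(1+v_{f_\epsilon})+Ke^{-B/2}+o(1).\tag{19}$$

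**Step 2.** We prove a stability estimate, uniformly for $|S|\ge n-1$. Fix a constant $J_0$ that exceeds the second bound in (19) for all $\epsilon$. Split $\mathcal X$ into two fixed halves and apply Lemma 4(iii) to each. Every $S$ contains one of the halves.

Comparison with the bounded element $\tilde\theta^1$ shows that every pair feasible for $S$ has $\|\theta\|_2\le K(1+\|\theta\|_1)$. Also, $\tau(e^\theta)=1+\tau\varphi(\theta)\ge\|\theta\|_1$. By (14),
$$J(\theta,\nu)\ge\log\|\theta\|_1-K(1+\|\theta\|_1)/\sqrt m .$$
The feasible pairs with $J\le J_0$ form a convex set that contains $(\tilde\theta^1,\nu^1)$. By the last bound, this set does not meet $\{\|\theta\|_1=K\}$ for a large constant $K$. Hence $\|\theta\|_2\le K$ throughout the set. By (13), the set contains $(\theta_S,\nu_S)$.

For a pair in this set, $\log q_\theta$ and $\log q_S$ are bounded in $\|\cdot\|_2$. Truncating them from below at $-A$ changes them by at most $K/A$ in $\|\cdot\|_1$. The truncated logarithm is a $2e^{A/2}$-Lipschitz function of the square root. So (F4), (13) and Lemma 4(iii) give, for every $A\ge1$,
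$$\|\theta-\theta_S\|_2\le K\|\theta-\theta_S\|_1\le Ke^{A/2}\sqrt{J(\theta,\nu)-J_S}+K/A.\tag{20}$$

**Step 3.** By Step 2 and (14), the element $u$ that encodes $(\theta_{\mathcal X},\nu_{\mathcal X})$ is bounded. By (17) and Lemma 6,
$$\tau(e^{\theta_{\mathcal X}})\ge1+v_{f_\epsilon}-K\epsilon-o(1).$$
Together with (13), (18) and (19), this gives $J_{\mathcal X}\to\log M(\alpha)$. By (20), $\theta_{\mathcal X}$ is then arbitrarily close to $\tilde\theta^\epsilon$ for small $\epsilon$. Lemma 6, (18) and (19) give $\mathcal W_2(\theta_{\mathcal X},\Theta_\alpha)\to0$.

**Step 4.** Split $\mathcal X$ into $k$ fixed blocks $\mathcal B_j$ of nearly equal size. For $x\in\mathcal B_j$, (13) gives
$$J_{\mathcal X\setminus\mathcal B_j}\le J_{\mathcal X\setminus x}\le J_{\mathcal X}.$$
By Step 3, the left side tends to $\log M(\alpha-\alpha/k)$. Since $M$ is continuous and $k$ is arbitrary, $\max_x(J_{\mathcal X}-J_{\mathcal X\setminus x})\to0$. Now (20) gives $\max_x\|\theta_{\mathcal X}-\theta_{\mathcal X\setminus x}\|_2\to0$, which completes the proof. ∎

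## Appendix F. Proof of Theorem 3

By (12), for any state $w$,
$$D(w\|q_S)<R_S\iff\xi<\sqrt m\,(\langle X,\theta_S\rangle+\nu_S).\tag{21}$$

**Step 1.** Assume $\alpha<\alpha_*$, so that $0<s:=s(\alpha)<\sigma$. Fix a small $\epsilon>0$. For $\theta\in\mathcal A_0$, let $\theta'$ be obtained by truncating the eigenvalues to $[-B,B]$ and centering. Call $(\theta,\nu)$ *regular* if
$$\big|\|\theta'\|_2-s\big|\le2\epsilon,\qquad\|\theta-\theta'\|_2\le\epsilon,\qquad\theta-\theta'\le2\log m,\qquad\sqrt m\,\nu\le K .$$
For large constants $B$ and $K$, w.h.p. all the pairs $(\theta_{\mathcal X\setminus x},\nu_{\mathcal X\setminus x})$ are regular. This follows from Theorem 2, (14), and the bound $e^\theta\le n_2\tau(e^\theta)$.

Suppose that (B) fails. By Theorem 1 and Lemma 1(ii), apart from an event of vanishing probability, some $x$ satisfies $\xi_x>(1-\epsilon)\sigma L$ together with (21) for $S=\mathcal X\setminus x$. The pair for this $S$ is independent of $w_x$. Condition on a regular value of it. Apply Lemma 5(iii) to $\theta-\theta'$ and Lemma 5(ii) to $\theta'/\|\theta'\|_2$. The two inequalities then hold together with probability at most
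$$2m^{-4}+m^{-\frac12(1-\epsilon)^2-\frac12\left(\frac{\sigma-7\epsilon}{s+2\epsilon}\right)^2+o(1)}.$$
Since $s<\sigma$, this is $o(1/m)$ for small $\epsilon$. A union bound over $x$ shows that (B) holds w.h.p.

**Step 2.** Assume $\alpha>\alpha_*$, and write $(\theta,\nu)=(\theta_{\mathcal X},\nu_{\mathcal X})$. Order an eigenbasis of $\theta$ by eigenvalue, using the standard basis in the classical case. Divide it into $k$ consecutive groups of nearly equal size, with projections $e_1,\dots,e_k$. Let $\Pi$ be the orthogonal projection of $\mathcal A$ onto their span. We claim that there are constants $k$, $c>0$ and $\delta>0$ such that, w.h.p.,
$$\|\Pi\theta\|_2\ge\max\{(1+\delta)\sigma,\ c\|\theta\|_2\}.\tag{22}$$

For $\alpha<1$, this follows from Theorem 2 and $s(\alpha)>\sigma$. Indeed, the averages of the quantile function of $\Theta_\alpha$ over $k$ equal intervals approximate it in $L^2$ as $k\to\infty$.

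For $\alpha=1$, apply Lemma 6 with $F(u)=\|u\|_2^2/2$ to the first $\lfloor\alpha'm\rfloor$ inputs, where $\alpha'<1$. The smallest feasible value of $\|u\|_2^2$ tends to $\sigma^2\alpha'/(1-\alpha')$. Since $\alpha'$ is arbitrary, (14) implies $\|\theta\|_2\to\infty$ in probability. Comparing $\theta$ with the bounded minimizer for $\alpha'=1/2$, Lemma 4(iii) gives $\|\theta\|_1\ge c\|\theta\|_2$.

The integral of the quantile function of $\theta$ is convex, vanishes at $0$ and $1$, and has minimum $-\|\theta\|_1/2$. So it is at most $-\|\theta\|_1/6$ on $[1/3,2/3]$. For $k=2$, we get $\|\Pi\theta\|_2\ge\|\Pi\theta\|_1\ge\|\theta\|_1/3$, and (22) follows.

**Step 3.** Condition on a channel that satisfies (14) and (22), and put $v=\Pi\theta/\|\Pi\theta\|_2$. Then $v\in\mathcal A_0$ and $\|v\|_\infty\le\sqrt{2k}$. Choose $0<\epsilon<1/5$ with $(1-3\epsilon)(1+\delta)>1+2\epsilon$. For a new uniform state $w_0$, let $E$ be the event
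$$(1+\epsilon)\sigma L<\xi_0<(1+2\epsilon)\sigma L,\qquad \sqrt m\langle X_0,v\rangle>(1-2\epsilon)L,\qquad\|X_0\|_2\le K .$$
By Lemma 5(ii) and (F2),
$$\mathbb P(E)\ge m^{-1+\epsilon-5\epsilon^2/2-o(1)}\ge m^{-1+\epsilon/2}.$$

The event $E$ is invariant under the permutations, or the unitary conjugations, that fix every $e_j$. Under this group, $\ker\Pi$ splits into at most $k^2$ irreducible real subspaces, each of dimension at least $cm$. They are the traceless parts of the diagonal blocks and, in the cq case, the pairs of off-diagonal blocks. On each subspace, the conditional second-moment operator of $X_0$ is a multiple of the identity. Therefore,
$$\mathbb E\big[\langle X_0,\theta-\Pi\theta\rangle^2\,\big|\,E\big]\le K\|\theta\|_2^2/m .$$
By Chebyshev's inequality, (14) and (22), the following holds for large $m$ with conditional probability at least $1/2$:
$$\sqrt m(\langle X_0,\theta\rangle+\nu)\ge\big((1-2\epsilon)L-K\big)\|\Pi\theta\|_2\ge(1-3\epsilon)(1+\delta)\sigma L>\xi_0 .$$

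Let $A=\{w:\xi>(1+\epsilon)\sigma L\}$. By (21), we have shown that, w.h.p. over the channel,
$$\mathbb P\big(w_0\in A,\ D(w_0\|q_{\mathcal X})<R_{\mathcal X}\,\big|\,W\big)\ge\tfrac12m^{-1+\epsilon/2}.$$
Lemma 2 now gives $\mathbb P(\Omega_A)\le2m^{1-\epsilon/2}/(n+1)+o(1)\to0$. So w.h.p. some input with $w_x\in A$ has negative weight. By Theorem 1, w.h.p. every such input is used. Hence (B) fails w.h.p. ∎
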